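\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\xib}{\bar{\xi}}
\newcommand{\etab}{\bar{\eta}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Backstepping for the Heavy Chain:\\ A Short Proof by a Commutator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Krstic's theorem that a backstepping feedback stabilizes the linearized heavy chain without tip load at any prescribed exponential rate $\lambda>0$. The backstepping transformation turns out to be $e^{\lambda B}$, where $B$ is an elementary bounded operator whose commutator with the chain operator is the identity. Since $B$ is bounded in the norm in which decay is measured, invertibility and equivalence of norms follow at once, and the closed loop is similar to a conservative chain shifted by $-\lambda$. The four singular kernel equations reduce to one scalar equation, whose unique bounded classical solution is an explicit contour integral. The feedback law, the norm and the conclusions are those of the original theorem.
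\end{abstract}

\section{Introduction}

\subsection{Problem and literature}

A trolley moves the upper end $x=1$ of a uniform chain, whose lower end $x=0$ is free. In normalized units, small horizontal displacements satisfy
\begin{equation}\label{eq:plant}
u_{tt}=(x\,u_x)_x\quad\text{on }(0,1),\qquad \lim_{x\to0^+}x\,u_x=0,
\end{equation}
and the control is the force $u_x(1,t)$. Given $\lambda,c_0>0$, the task is to make the state $(u,v)=(u,u_t)$ decay like $e^{-\lambda t}$ in the norm
\begin{equation}\label{eq:norm}
\|(u,v)\|_{\cE}^2=\int_0^1\bigl(x\,u_x^2+v^2\bigr)dx+c_0\,u(1)^2 .
\end{equation}
The difficulty is that the wave speed $\sqrt x$ is zero at the tip.

Petit and Rouchon \cite{PR} solved the motion planning problem for this plant. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} proved exponential decay under boundary damping for a class of degenerate wave equations that contains it. For exactly controllable reversible systems, Gramian feedbacks reach any rate \cite{Komornik,Vest}, with gains defined through an operator inverse.

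Krstic \cite{K} assigned the rate of the chain by a Volterra transformation with computable gains. His proof draws on three arguments. The kernels are built as a power series, with a singular two-point problem at each order, a recursive estimate, and polynomial inequalities for the singular terms \cite[Theorem 2]{K}. The inverse transformation is obtained from uniqueness of the kernels, which comes from a weighted energy estimate \cite[Lemma 5]{K}. Decay is then transferred to the norm \eqref{eq:norm} by a Fredholm alternative, a Bessel equation and trace estimates \cite[Lemmas 2 and 3]{K}. We know of no other proof of the theorem.

\subsection{Idea of the proof}

Put no boundary condition at the trolley, and consider the operators
\begin{equation}\label{eq:idea}
D(u,v)=\bigl(v,\ (xu_x)_x\bigr),\qquad
B(u,v)=\Bigl(2\int_0^xv\,ds,\ u+2xu_x\Bigr).
\end{equation}
The first is the chain, and the second is bounded in the norm \eqref{eq:norm}. Their products are
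\[
DB(u,v)=(u+2xu_x,\ 2v+2xv_x),\qquad BD(u,v)=(2xu_x,\ v+2xv_x).
\]
Thus $DB-BD=I$, and the invertible operator $e^{\lambda B}$ conjugates $D$ to $D-\lambda$. Imposing a spring condition on the transformed state gives a feedback with rate $\lambda$. It remains to recognize this feedback as that of \cite{K}, which we do by testing on polynomials.

The starting point is \cite[Proposition 1]{K}, where Abel transforms show that the backstepping transformations form a group in $\lambda$. Our $B$ is the generator of that group, and it can be read off the first term of the kernel series in \cite{K}. We also take from \cite{K} the design itself, the auxiliary field $w$, the two elementary bounds \eqref{eq:CS}, and the usual integration by parts behind the kernel equations. No result of that paper is assumed.

Exponentiating $DB-BD=I$ is the classical passage from Heisenberg's relation to Weyl's. See \cite{DLW} for such pairs acting on polynomials and \cite{Galapon} for pairs with a bounded member. The expression $u+2xu_x$ combines the familiar multipliers used in \cite{ACL}. The scalar form of $D$ below is the rank-one operator of Dunkl \cite{Dunkl} with parameter $\frac12$.

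\subsection{Contributions}

\begin{enumerate}
\item \emph{The transformation is identified as the exponential of a bounded operator.} One lemma then gives the inverse, the equivalence of norms and the correspondence of generator domains. No compactness argument or special function enters.

\item \emph{The kernels are given in closed form.} Their existence is checked by differentiating one formula, so there is no recursion to solve or estimate. Their uniqueness among classical solutions of size $O(\sqrt{y/r})$ is a corollary of the first item.
\end{enumerate}

\section{Energy and the folded state}

Let $\cE$ consist of the real pairs $(u,v)$ with $u$ locally absolutely continuous on $(0,1]$ and \eqref{eq:norm} finite. It is a Hilbert space, since $(u,v)\mapsto(\sqrt x\,u_x,v,\sqrt{c_0}\,u(1))$ is an isometry onto $L^2(0,1)^2\times\mathbb R$. We encode a state as one function of $r=\pm2\sqrt x$:
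\begin{equation}\label{eq:fold}
\boxed{\ f(\pm2\sqrt x)=u(x)\pm w(x),\qquad w(x)=\frac1{\sqrt x}\int_0^xv\,ds .\ }
\end{equation}
Write $f_e,f_o$ for the even and odd parts of $f$. Let $H=L^2\bigl((-2,2),\frac14|r|\,dr\bigr)$, with norm $\|\cdot\|$, so that $\|f\|^2=\int_0^1(f_e^2+f_o^2)(2\sqrt x)\,dx$. Define
\begin{equation}\label{eq:ops}
\delta f=\frac{f_o}{r},\qquad Df=f'+\delta f,\qquad
Qf(r)=\frac1{2r}\int_{|y|<|r|}f(y)\,|y|\,dy=\frac1r\int_0^ry\,f_e(y)\,dy .
\end{equation}
The function $Qf$ is odd, and
\begin{equation}\label{eq:Qbound}
|Qf(r)|\le\|f\|,\qquad |Qf(r)|\le\tfrac12|r|\,\|f\|_\infty .
\end{equation}
The two parts of $Df$ are
\begin{equation}\label{eq:parts}
(Df)_o=f_e',\qquad (Df)_e=\frac{(rf_o)'}{r}.
\end{equation}
Hence the even part of $f\,Dg+g\,Df$ is $(r(fg)_o)'/r$, which gives Green's formula
\begin{equation}\label{eq:green}
\int_{a<|r|<b}(f\,Dg+g\,Df)\,|r|\,dr=2\bigl[r\,(fg)_o\bigr]_a^b,\qquad 0<a<b\le2 .
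\end{equation}
Let $X$ be the set of $f\in H$ that are locally absolutely continuous on $0<|r|\le2$ and have $Df\in H$, and put
\[
\|f\|_X^2=\|Df\|^2+c_0f_e(2)^2 .
\]

\begin{lemma}[State space]\label{lem:space}
The map \eqref{eq:fold} is an isometry of $\cE$ onto $X$, and
\begin{equation}\label{eq:Df}
Df(\pm2\sqrt x)=v\pm\sqrt x\,u_x .
\end{equation}
For all $f\in X$, with $C$ depending only on $c_0$,
\begin{equation}\label{eq:facts}
QDf=f_o,\qquad \|f\|+|f_o(2)|\le C\|f\|_X,\qquad \langle Df,f\rangle_H=f_e(2)f_o(2).
\end{equation}
\end{lemma}

\begin{proof}
For $(u,v)\in\cE$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|w(x)|^2\le\int_0^1v^2\,ds,\qquad |u(x)-u(1)|^2\le\ln\frac1x\,\int_0^1s\,u_s^2\,ds .
\end{equation}
So $\|f\|+|f_o(2)|\le C\|(u,v)\|_{\cE}$. Since $\partial_r=\sqrt x\,\partial_x$ for $r>0$, \eqref{eq:parts} gives \eqref{eq:Df}, and the map is an isometry into $X$.

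Conversely, let $f\in X$. By \eqref{eq:parts}, $r(f_o-QDf)$ is constant on $(0,2]$. The constant is zero, because $f_o$ and $QDf$ belong to $H$ and $1/r$ does not. Thus $f_o=QDf$, which says that $f$ is the image of $(u,v)=(f_e,(Df)_e)\in\cE$.

For the last identity take $g=f$, $b=2$ and $a\to0$ in \eqref{eq:green}. The term at $a$ tends to zero by \eqref{eq:CS}.
\end{proof}

From now on we identify $\cE$ with $X$. Comparing \eqref{eq:Df} with \eqref{eq:fold}, we see that $Df\in X$ exactly when $(v,(xu_x)_x)\in\cE$ and $xu_x\to0$ at the tip, and that $Df$ then represents this pair. So the plant \eqref{eq:plant} is
\[
f_t=Df\quad\text{in }X .
\]

The Riemann variables of \cite{K} are the two halves of $Df$ and of $f$. The map
\[
\cR f(r)=\frac{\sqrt r}{2}\bigl(f(r),\,-f(-r)\bigr),\qquad 0<r<2,
\]
is an isometry of $H$ onto $L^2(0,2)^2$, and those variables are
\begin{equation}\label{eq:riemann}
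\begin{aligned}
(\xib,\etab)&=\cR Df=\frac{x^{1/4}}{\sqrt2}\bigl(\sqrt x\,u_x+v,\ \sqrt x\,u_x-v\bigr),\\
(\xib_d,\etab_d)&=\cR f=\frac{x^{1/4}}{\sqrt2}\bigl(w+u,\ w-u\bigr).
\end{aligned}
\end{equation}
Differentiating $\cR f$ shows that
\begin{equation}\label{eq:RDR}
\cR D\cR^{-1}(\alpha,\beta)=\Bigl(\alpha_r+\frac{\beta}{2r},\ -\beta_r-\frac{\alpha}{2r}\Bigr).
\end{equation}

\section{Controller and closed-loop decay}

\subsection{Target, feedback and main theorem}

We recall the design of \cite{K}. Its transformation is
\begin{equation}\label{eq:transf}
(\cT_\lambda z)(r)=\begin{pmatrix}e^{\lambda r}&0\\0&e^{-\lambda r}\end{pmatrix}
\Bigl[z(r)-\int_0^rK(r,y)\,z(y)\,dy\Bigr],\qquad
K=\begin{pmatrix}K^{\xi\xi}&K^{\xi\eta}\\K^{\eta\xi}&K^{\eta\eta}\end{pmatrix},
\end{equation}
and its kernel equations, on $0<y<r<2$, are
\begin{subequations}\label{eq:K}
\begin{align}
K^{\xi\xi}_r+K^{\xi\xi}_y&=-\frac{1}{2y}K^{\xi\eta}-\frac{e^{-2\lambda r}}{2r}K^{\eta\xi},\label{eq:Ka}\\
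K^{\xi\eta}_r-K^{\xi\eta}_y&=\phantom{-}\frac{1}{2y}K^{\xi\xi}-\frac{e^{-2\lambda r}}{2r}K^{\eta\eta},\\
K^{\eta\xi}_r-K^{\eta\xi}_y&=\phantom{-}\frac{1}{2y}K^{\eta\eta}-\frac{e^{2\lambda r}}{2r}K^{\xi\xi},\\
K^{\eta\eta}_r+K^{\eta\eta}_y&=-\frac{1}{2y}K^{\eta\xi}-\frac{e^{2\lambda r}}{2r}K^{\xi\eta},\label{eq:Kd}\\
K^{\xi\eta}(r,r)&=\frac{e^{-2\lambda r}-1}{4r},\qquad K^{\eta\xi}(r,r)=\frac{e^{2\lambda r}-1}{4r}.\label{eq:Kdiag}
\end{align}
\end{subequations}

\begin{definition}
A kernel $K$ is admissible if it is a classical solution of \eqref{eq:K}, continuous on $0<y\le r\le2$ and $C^1$ in the interior, and $|K(r,y)|\le C_\lambda\sqrt{y/r}$ for some constant $C_\lambda$.
\end{definition}

Theorem \ref{thm:kernel} shows that there is exactly one such kernel. Set
\[
(\alpha,\beta)=\cT_\lambda(\xib,\etab),\qquad(\alpha_d,\beta_d)=\cT_\lambda(\xib_d,\etab_d),\qquad
\psi=\frac{\alpha_d-\beta_d}{\sqrt r},\qquad\omega=\frac{\alpha_d+\beta_d}{\sqrt r},
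\]
with $\psi,\omega$ regarded as functions of $x=r^2/4$. The target is
\begin{gather}
\alpha_t=\alpha_r+\frac{\beta}{2r}-\lambda\alpha,\qquad
\beta_t=-\beta_r-\frac{\alpha}{2r}-\lambda\beta,\label{eq:tgt}\\
\omega_t(1,t)+\lambda\,\omega(1,t)+c_0\,\psi(1,t)=0 .\label{eq:tgtbc}
\end{gather}
The feedback is
\begin{equation}\label{eq:fb}
u_x(1)=\frac1{\cosh2\lambda}\Bigl[-c_0\Psi-\lambda\Omega-v(1)\sinh2\lambda+\frac{e^{2\lambda}I_1+e^{-2\lambda}I_2}{\sqrt2}\Bigr],
\end{equation}
where $v=u_t$ and
\begin{gather*}
\binom{I_1}{I_2}=\int_0^2K(2,y)\binom{\xib}{\etab}dy,\qquad
\binom{J_1}{J_2}=\int_0^2K(2,y)\binom{\xib_d}{\etab_d}dy,\\
\Psi=u(1)\cosh2\lambda+w(1)\sinh2\lambda+\frac{e^{-2\lambda}J_2-e^{2\lambda}J_1}{\sqrt2},\\
\Omega=u(1)\sinh2\lambda+w(1)\cosh2\lambda-\frac{e^{2\lambda}J_1+e^{-2\lambda}J_2}{\sqrt2}.
\end{gather*}
The closed-loop operator $\cA$ and the operator $\cA_0$ of the chain with a spring are the restrictions of $D$ to
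\begin{align*}
\dom\cA&=\{f\in X:\ Df\in X,\ \eqref{eq:fb}\text{ holds}\},\\
\dom\cA_0&=\{g\in X:\ Dg\in X,\ (Dg)_o(2)+c_0\,g_e(2)=0\}.
\end{align*}

\begin{theorem}[Rapid stabilization; {\cite[Theorem 1]{K}}]\label{thm:main}
Let $\lambda>0$ and $c_0>0$, and let $K$ be admissible. Then $\cT_\lambda$ is bounded and boundedly invertible on $L^2(0,2)^2$, and it maps the plant \eqref{eq:plant} with the feedback \eqref{eq:fb} to the target \eqref{eq:tgt}--\eqref{eq:tgtbc}. The operator $\cA$ generates a $C_0$ group on $\cE$. Every initial state in $\cE$ therefore has a unique mild solution, which is classical if the state lies in $\dom\cA$. There is $M_{\lambda,c_0}\ge1$ such that all these solutions satisfy
\begin{equation}\label{eq:decay}
\|(u,u_t)(t)\|_{\cE}\le M_{\lambda,c_0}\,e^{-\lambda t}\,\|(u,u_t)(0)\|_{\cE},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $T=\cR^{-1}\cT_\lambda\cR$. By Proposition \ref{prop:ident} below, $T=e^{\lambda B}$. By Lemma \ref{lem:comm}, it is therefore bounded and boundedly invertible on both $H$ and $X$, and $DT=T(D+\lambda)$ on $X$.

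Let $f\in X$ and $g=Tf$. Since $Dg=TDf+\lambda g$, we have $Dg\in X$ if and only if $Df\in X$. In that case \eqref{eq:riemann} and \eqref{eq:transf} at $r=2$ give $g_e(2)=\Psi$, $g_o(2)=\Omega$ and
\[
(TDf)_o(2)=u_x(1)\cosh2\lambda+v(1)\sinh2\lambda-\frac{e^{2\lambda}I_1+e^{-2\lambda}I_2}{\sqrt2}.
\]
So \eqref{eq:fb} is the equation $(Dg)_o(2)+c_0g_e(2)=0$. Hence, with equality of domains,
\[
\cA=T^{-1}(\cA_0-\lambda)\,T .
\]
The operator $\cA_0$ generates a $C_0$ group of isometries $U(t)$ of $X$, a standard fact proved in Lemma \ref{lem:spring}. Thus $\cA$ generates $e^{-\lambda t}T^{-1}U(t)T$. This gives existence and uniqueness of mild and classical solutions \cite[Section II.6]{EN}, and \eqref{eq:decay} holds with $M_{\lambda,c_0}=\|T\|_{\mathcal L(X)}\|T^{-1}\|_{\mathcal L(X)}$.

Along every solution $g(t)=e^{-\lambda t}U(t)g(0)$, which is the target in mild form. For a classical solution, $g_t=(D-\lambda)g$ in $X$. The odd part of this equation at $r=2$ is \eqref{eq:tgtbc}, since $\psi=g_e$, $\omega=g_o$ and $g\in\dom\cA_0$. Because $D:X\to H$ is bounded, $g_t=TDf$ satisfies the same equation in $H$. By \eqref{eq:RDR}, both $(\alpha_d,\beta_d)=\cR g$ and $(\alpha,\beta)=\cR g_t$ solve \eqref{eq:tgt}.
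\end{proof}

\subsection{Generator of the transformation}

On folded states the operator $B$ is
\begin{equation}\label{eq:B}
\boxed{\ Bf=rf-Qf .\ }
\end{equation}

\begin{lemma}[Commutator]\label{lem:comm}
The operator $B$ is bounded on $H$ and on $X$, and $DB=BD+I$ on $X$. For every real $\lambda$, the operator $e^{\lambda B}$ is bounded on both spaces, with inverse $e^{-\lambda B}$, and
\begin{equation}\label{eq:weyl}
De^{\lambda B}f=e^{\lambda B}(D+\lambda)f,\qquad f\in X .
\end{equation}
\end{lemma}

\begin{proof}
Boundedness on $H$ follows from \eqref{eq:Qbound}. For $f\in X$ we have $D(rf)=f+rf'+f_e$, $DQf=f_e$ and $QDf=f_o$. Therefore
\[
DBf=f+rf',\qquad BDf=(rf'+f_o)-f_o=rf' .
\]
So $DBf=BDf+f\in H$ and $Bf\in X$. Together with $(Bf)_e(2)=2f_o(2)$ and \eqref{eq:facts}, this identity shows that $B$ is bounded on $X$.

The exponential series thus converges on both spaces, and the sums agree on $X$ because $X$ embeds continuously in $H$. By induction, $DB^nf=B^nDf+nB^{n-1}f$. Multiplying by $\lambda^n/n!$ and summing gives \eqref{eq:weyl}, since $D:X\to H$ is bounded.
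\end{proof}

Taking the even parts of $Bf$ and $DBf$ recovers the physical form \eqref{eq:idea} of $B$.

\section{Kernels}

\subsection{One scalar equation and the identification of the transformation}

Label the entries of $K$ as $K_{ab}$, $a,b\in\{1,-1\}$, with $1$ standing for $\xi$ and $-1$ for $\eta$. Then \eqref{eq:Ka}--\eqref{eq:Kd} read
\[
(a\,\partial_r+b\,\partial_y)K_{ab}=-\frac{b}{2y}K_{a,-b}-\frac{a\,e^{-2a\lambda r}}{2r}K_{-a,b}.
\]
Define one function $G$ on $0<|y|\le|r|\le2$ by
\begin{equation}\label{eq:KG}
K_{ab}(r,y)=\frac b2\sqrt{\frac yr}\;e^{-a\lambda r}\,G(ar,by),\qquad 0<y\le r\le2 .
\end{equation}
After substitution and division by the factor in front of $G$, the system \eqref{eq:K} becomes
\begin{equation}\label{eq:G}
(\partial_r-\delta_r)G+(\partial_y+\delta_y)G=\lambda G,\qquad G(r,-r)=\frac{\sinh\lambda r}{r},
\end{equation}
one equation of the system for each quadrant. Here $\delta_r$ and $\delta_y$ denote $\delta$ acting in the indicated variable. The bound on $K$ says exactly that $G$ is bounded. The operator $T=\cR^{-1}\cT_\lambda\cR$ takes the form
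\begin{equation}\label{eq:TG}
Tf=e^{\lambda r}f-\frac{m_f}{2r},\qquad m_f(r)=\int_{|y|<|r|}G(r,y)f(y)\,|y|\,dy .
\end{equation}

\begin{proposition}[Identification]\label{prop:ident}
If $\lambda$ is real and $K$ is admissible, then $T=e^{\lambda B}$ on $H$.
\end{proposition}

\begin{proof}
We have $|m_f/2r|\le\|G\|_\infty\,\bigl|Q(|f|)\bigr|$, so $T$ is bounded on $H$ by \eqref{eq:Qbound}. By density it suffices to treat a polynomial $f$.

\emph{Step 1: $DTf=T(D+\lambda)f$ on $0<|r|<2$.} For $2\varepsilon<|r|<2$, put $\rho=r-\varepsilon\sgn r$, and let $m_f^\varepsilon$ be the integral in \eqref{eq:TG} restricted to $\varepsilon<|y|<|\rho|$. Differentiate it, insert \eqref{eq:G}, and apply \eqref{eq:green} in $y$. With parities taken in $y$, the moving endpoints contribute $2\rho\,(Gf)_e(\rho)$, and Green's formula contributes $-2\rho\,(Gf)_o(\rho)+O(\varepsilon)$. Hence
\[
(\partial_r-\delta)m_f^\varepsilon=m^\varepsilon_{(D+\lambda)f}+2\rho\,G(r,-\rho)f(-\rho)+O(\varepsilon).
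\]
As $\varepsilon\to0$, both $m_f^\varepsilon$ and the right side converge locally uniformly on $0<|r|<2$. So $m_f$ is $C^1$ there, and
\[
D\Bigl(\frac{m_f}{2r}\Bigr)=\frac{(\partial_r-\delta)m_f}{2r}
=\frac{m_{(D+\lambda)f}}{2r}+\frac{\sinh\lambda r}{r}f(-r).
\]
The claim follows on subtracting this from
\[
D(e^{\lambda r}f)=e^{\lambda r}(D+\lambda)f+\frac{\sinh\lambda r}{r}f(-r).
\]

\emph{Step 2: induction on the degree.} The operator $D$ annihilates constants and lowers the degree of other polynomials, so we may assume that $TDf=e^{\lambda B}Df$. By Step 1 and \eqref{eq:weyl}, the difference $d=Tf-e^{\lambda B}f$ then solves $Dd=\lambda d$.

The second bound in \eqref{eq:Qbound} gives $Tf=f+O(|r|)$. It also gives $|Bh(r)|\le\frac32|r|\,\|h\|_\infty$ for bounded $h$, and hence $e^{\lambda B}f=f+O(|r|)$. So $d=O(|r|)$, and \eqref{eq:parts} integrates to
\[
d_e(r)=\lambda\int_0^rd_o(y)\,dy,\qquad d_o(r)=\lambda\int_0^r\frac yr\,d_e(y)\,dy,\qquad 0<r<2 .
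\]
Since $y/r\le1$, Gr\"onwall's inequality for $|d_e|+|d_o|$ gives $d=0$.
\end{proof}

\subsection{The kernel in closed form}

Theorem \ref{thm:main} takes an admissible kernel as given. We now supply it.

\begin{theorem}[Explicit kernel]\label{thm:kernel}
For every real $\lambda$ there is exactly one admissible kernel. It is \eqref{eq:KG} with
\begin{equation}\label{eq:contour}
G(r,y)=\frac1{2\pi i}\oint_{|s|=3}e^{\lambda s}\,\frac{s+r}{S(s,r)}\,\frac{s+y}{S(s,y)^3}\,ds,
\qquad S(s,r)=s\sqrt{1-\frac{r^2}{s^2}},
\end{equation}
where the root is the principal one. The corresponding transformations satisfy $\cT_\lambda^{-1}=\cT_{-\lambda}$.
\end{theorem}

\begin{proof}
The function \eqref{eq:contour} is smooth on $[-2,2]^2$, hence bounded, and it is real by conjugation symmetry. The root $S$ is even in $r$, and $S^2=s^2-r^2$. For $p_n(s,r)=(s+r)S^{-n}$ it follows that
\[
\delta_rp_n=S^{-n},\qquad(\partial_r+\partial_s)p_n=(2-n)S^{-n}.
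\]
Taking $p=p_1(s,r)$ and $q=p_3(s,y)$, we get
\[
(\partial_r-\delta_r)p=-\partial_sp,\qquad(\partial_y+\delta_y)q=-\partial_sq .
\]
The left side of the first equation in \eqref{eq:G} is therefore $-\frac1{2\pi i}\oint e^{\lambda s}\partial_s(pq)\,ds$, which equals $\lambda G$ by integration by parts. At $y=-r$ we have $pq=1/(s^2-r^2)$, and the two residues give $G(r,-r)=\sinh(\lambda r)/r$. This proves existence.

By Proposition \ref{prop:ident}, any two admissible kernels define the same integral operator. They agree almost everywhere, and so everywhere by continuity. Finally, $\cT_{\pm\lambda}=\cR e^{\pm\lambda B}\cR^{-1}$ are mutually inverse.
\end{proof}

\begin{remark}
Formula \eqref{eq:contour} was found from Cauchy's formula for $e^{\lambda B}$, since inverting $s-B$ amounts to solving one first-order linear differential equation. Expanding $pq$ at $s=\infty$ gives
\[
G=\lambda+\frac{\lambda^2}{2}(r+y)+\frac{\lambda^3}{12}(r^2+2ry+3y^2)+\cdots,
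\]
and so
\[
K^{\xi\xi}=\sqrt{\frac yr}\,\Bigl[\frac\lambda2+\frac{\lambda^2}{4}(y-r)+\frac{\lambda^3}{24}(y-r)(3y-r)+\cdots\Bigr].
\]
These are the three terms displayed in \cite[Section 4.2]{K}. The branch condition imposed in \cite{K} at the free end is the continuity of $G$ across $y=0$.
\end{remark}

\section{Conclusions}

The backstepping design for the heavy chain rests on the relation $DB-BD=I$. The state space is the domain of $D$, so the same relation makes $B$ bounded on states, and no separate comparison of norms is needed. The singular kernel equations serve only to express $e^{\lambda B}$ as an integral operator, and \eqref{eq:contour} solves them. The formulas for $B$ and $G$ use the linear tension profile of the uniform chain, and we make no claim for other profiles.

\appendix

\section{The chain with a spring}

\begin{lemma}[Conservative chain]\label{lem:spring}
For $c_0>0$, the operator $\cA_0$ generates a $C_0$ group of isometries of $X$.
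\end{lemma}

\begin{proof}
For $g\in\dom\cA_0$, the last identity of \eqref{eq:facts}, applied to $Dg$, gives
\[
\langle\cA_0g,g\rangle_X=\langle D^2g,Dg\rangle_H+c_0(Dg)_e(2)\,g_e(2)
=(Dg)_e(2)\bigl[(Dg)_o(2)+c_0g_e(2)\bigr]=0 .
\]
Given $h\in X$, the equation $\cA_0g=h$ prescribes $v=h_e$, $\sqrt x\,u_x=h_o$ and $u(1)=-h_o(2)/c_0$ for the pair $(u,v)$ represented by $g$. It thus has exactly one solution, which depends boundedly on $h$ by \eqref{eq:facts}. So $\cA_0^{-1}$ is bounded, injective and skew-adjoint. Its range is therefore dense, and its inverse $\cA_0$ is skew-adjoint. By Stone's theorem \cite[Section II.3]{EN}, applied to the complexification, $\cA_0$ generates a group of isometries.
\end{proof}

\end{document}
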